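\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Prox}{\mathsf{Prox}}
\newcommand{\dd}{\mathsf d}
\newcommand{\ee}{\mathsf e}

\title{\bf Tight Complexity of Nonconvex-Strongly-Concave Minimax Optimization with a Slowly Varying Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the first-order complexity of nonconvex-strongly-concave minimax optimization depends on the Lipschitz constant $\Gamma$ of the best response $y^*(x)$. Let $L$, $\Delta$, $\sigma^2$ and $\kappa$ be the smoothness constant, initial gap, oracle variance and condition number. For $0\le\Gamma\le\sqrt\kappa$ and $\eps^2\lesssim L\Delta/\kappa$, finding an $\eps$-stationary point of the primal function with a zero-respecting algorithm has complexity
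\[
\Theta\Big(\frac{L\Delta}{\eps^2}\Big[1+\kappa^{1/6}\Gamma^{2/3}+\Big(\frac{\kappa\Gamma^2\sigma}{\eps}\Big)^{2/7}+(1+\sqrt\kappa\,\Gamma)\frac{\sigma^2}{\eps^2}\Big]\Big),
\]
with no logarithmic gap. Under averaged smoothness, for $\Gamma>0$ and small $\eps$, the complexity is $\Theta(\kappa(1+\Gamma)L\Delta\sigma\eps^{-3})$. Thus a $1$-Lipschitz best response lowers the optimal factors $\sqrt\kappa$, $\kappa$ and $\kappa^{3/2}$ of the exact, bounded-variance and averaged-smooth models to $\kappa^{1/6}$, $\sqrt\kappa$ and $\kappa$. The algorithms combine many short dual steps with an occasional long one. The hard instances lock the links of a nonconvex chain, and one slow movement of the best response can open many locks.
\end{abstract}

\section{Introduction}
Consider the nonconvex-strongly-concave (NC-SC) problem
\[
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\R^{d_y}}f(x,y)=f(x,y^*(x)),
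\]
where $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and put $\kappa=L/\mu$. The worst-case cost of reaching $\norm{\nabla\Phi}\le\eps$ is now understood. It is of order $\sqrt\kappa\eps^{-2}$ with exact gradients \citep{lin,li,zhang21}. With stochastic gradients, \citet{zwy} prove lower bounds of order $\kappa\eps^{-4}$ under bounded variance (BV) and $\kappa^{3/2}\eps^{-3}$ under averaged smoothness (AS), matching \citet{sapd} and \citet{spde}.

The proof of \citet{zwy} suggests an explanation for these factors. It lifts a hard minimization instance $F$ to
\begin{equation}\label{eq:lift}
\alpha F(\beta y)-\tfrac\nu2\norm{y-\gamma x}^2,\qquad \gamma\asymp\sqrt\kappa .
\end{equation}
The inner problem in \eqref{eq:lift} is well conditioned, since all its curvatures are of order $\mu$. The difficulty is that $y^*$ moves about $\gamma$ times faster than $x$, which amplifies the dual noise. Indeed, the two stochastic factors are $\gamma^2$ and $\gamma^3$. One may therefore suspect that $\kappa$ is only a proxy for $\Gamma^2$, where $\Gamma=\Lip(y^*)$.

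The two parameters can be far apart. Suppose the dual player fits a linear least-squares critic with feature covariance $\Sigma$ to a realizable target with coefficients $a(x)$. Then $f(x,y)=g(x)+y^\top\Sigma a(x)-\frac12y^\top\Sigma y$ and $y^*=a$, however ill conditioned $\Sigma$ is. This raises a question.
\begin{quote}
\emph{How much of the cost of NC-SC optimization is due to the speed of the best response, and how much remains when the best response is slow?}
\end{quote}

\paragraph{Contributions.}
We give matching upper and lower bounds in all three oracle models (Table~\ref{tab}). Write $D=L\Delta/\eps^2$ and $s=\sigma/\eps$. First, for $0\le\Gamma\le\sqrt\kappa$, $D\gtrsim\kappa$ and every noise level, the BV complexity is $\Theta(D\Lambda)$, where
\begin{equation}\label{eq:Lambda}
\Lambda=1+s^2+\underbrace{\kappa^{1/6}\Gamma^{2/3}}_{\Lambda_1}+\underbrace{(\kappa\Gamma^2s)^{2/7}}_{\Lambda_2}+\underbrace{\sqrt\kappa\,\Gamma s^2}_{\Lambda_3}.
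\end{equation}
The case $s=0$ settles the exact-gradient model. Second, the term $\Lambda_2$ can exceed all the others by a power of $\kappa$. So, unlike in the unrestricted class, the complexity is not the sum of the noiseless rate and the high-noise rate. Third, for $\Gamma>0$ the AS complexity at high accuracy is $\Theta(D\kappa(1+\Gamma)s)$. Theorems~\ref{thm:bv} and~\ref{thm:as} are the formal statements.

\begin{table}[ht]
\centering
\caption{Optimal leading terms for small $\eps$ and $1\le\Gamma\le\sqrt\kappa$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Setting & Unrestricted $y^*$ (known) & $\Lip(y^*)\le\Gamma$ (this paper) & Case $\Gamma=1$\\
\midrule
Exact & $\sqrt\kappa\,\eps^{-2}$ & $\kappa^{1/6}\Gamma^{2/3}\eps^{-2}$ & $\kappa^{1/6}\eps^{-2}$\\
BV & $\kappa\,\eps^{-4}$ & $\sqrt\kappa\,\Gamma\eps^{-4}$ & $\sqrt\kappa\,\eps^{-4}$\\
AS & $\kappa^{3/2}\eps^{-3}$ & $\kappa\Gamma\eps^{-3}$ & $\kappa\,\eps^{-3}$\\
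\bottomrule
\end{tabular}
\end{table}

A slow best response therefore gives a polynomial gain in every model, but $\kappa$ cannot be replaced by $\Gamma^2$ in any of them. The reason is that $\Gamma$ describes $f$ only along the graph of $y^*$, and an algorithm must pay to stay near that graph. Our upper bounds balance this payment against the cost of working farther from the graph. Our lower bounds show that the balance is optimal.

\section{Related Literature}
\paragraph{Lower Bounds for Minimax Optimization.}
Nonconvex zero-chains are due to \citet{carmon}. \citet{arjevani} added Bernoulli masking and its smooth version, both of which we use. \citet{li} and \citet{zhang21} delay a primal chain by dual paths, and our deterministic locks build on that idea. The stochastic NC-SC bounds were obtained by \citet{zwy}, by \citet{zhou} for BV, and by \citet{song}, whose chain has a penalty on negative coordinates, as ours does. The sharpest BV result we know is that of \citet{wu}. They obtain $\widetilde\Theta(D\sqrt\kappa+D\kappa s^2+\kappa^2s^2)$ plus a logarithmic initialization term, for arbitrary randomized algorithms. They also show that some control of the dual initialization is necessary. These rates do not treat $\Lip(y^*)$ as a separate parameter.

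\paragraph{Nonconvex Minimax Optimization Algorithms.}
Our outer loop is the inexact proximal-point method \citep{rafique,lin}, with one final refinement as in \citet{sapd} and \citet{wu}. The inner solver is a stochastic version of the partial-conjugate acceleration of \citet{kovalev}, with a relative-error step in the style of \citet{monteiro}. In the AS case we use the recursive estimator of \citet{nguyen} and \citet{fang}. What is new is the schedule of these steps and the way their errors are amortized.

\paragraph{Tracking a Moving Optimizer.}
Online optimization bounds regret or tracking error by the drift of the minimizers \citep{mokhtari,madden,cutler}. We borrow its potential, the squared distance to the moving optimizer. In our setting the algorithm itself causes the drift, and it may spend unequal effort on different steps.

\section{Problem Setup and Oracle Complexity}\label{sec:setup}
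We follow the framework of \citet{zwy}. Norms are Euclidean and $z=(x,y)$. The letter $C$ and the symbols $O,\lesssim,\asymp$ involve universal constants only.

\paragraph{Function class.}
The function $f$ is defined on a whole Euclidean space of any finite dimension, has an $L$-Lipschitz gradient, and is $\mu$-strongly concave in $y$. In addition,
\[
\Lip(y^*)\le\Gamma,\qquad \Phi(0)-\inf\Phi\le\Delta,\qquad \Phi(0)-f(0,0)\le\Delta .
\]
The first condition is automatic for $\Gamma=\kappa$. The last controls the dual initialization; our hard instances even have $y^*(0)=0$.

\paragraph{Oracle class.}
A BV oracle satisfies $\E G(z;\xi)=\nabla f(z)$ and $\E\norm{G(z;\xi)-\nabla f(z)}^2\le\sigma^2$. An AS oracle also satisfies $\E\norm{G(z;\xi)-G(z';\xi)}^2\le L^2\norm{z-z'}^2$.

\paragraph{Algorithm class.}
In each round an algorithm chooses at most $K$ points and receives $G$ at these points with one fresh hidden seed. Each point counts as one call. We take $K=1$ for BV and any fixed $K\ge2$ for AS. The algorithm may be randomized and knows the class parameters. It is \emph{zero-respecting}: a coordinate of a query or of the output can be nonzero only if it was nonzero in an earlier response. All our algorithms have this property.

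\paragraph{Complexity measurement.}
Let $\mathcal C_{\rm BV}$ and $\mathcal C_{\rm AS}$ be the smallest fixed numbers of calls with which some algorithm ensures $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$ on the whole class. Replacing $f$ by $L\eps^{-2}f(\eps z/L)$ preserves $\kappa$ and $\Gamma$. From now on we therefore normalize
\[
L=\eps=1,\qquad \mu=1/\kappa,\qquad \Delta=D,\qquad \sigma=s .
\]

\subsection{Hard Instance Construction}
Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$, and let $\tau(t)=\Psi(2t)$. Fix a smooth odd $\rho$ with $\rho(t)=t$ on $[-1,1]$, $|\rho|\le3$, $0\le\rho'\le1$ and $|\rho''|\le\frac12$. Put $\phi=3+\rho$.

Take integers $J\ge1$ and $1\le m\le M$, and let $T=mJ$ and $x=(x_0,\dots,x_T)$. Block $b\in\{0,\dots,J-1\}$ has a \emph{ramp} coordinate $t_b=x_{bm}$ and \emph{links} $i=bm+1,\dots,bm+m$. For a link $i$ of block $b$, set $\theta_i(x)=\Psi(t_b/M)\Psi(x_{i-1})$. Define
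\begin{gather*}
r(t)=\int_0^t\Psi(a)\Psi(M+1-a)\,da,\qquad
U(x)=\frac12\sum_{i=0}^T\min\{x_i,0\}^2-\phi(x_0)-\sum_br(t_b),\\
H(x)=U(x)-\sum_{i=1}^T\theta_i(x)\phi(x_i).
\end{gather*}

\begin{lemma}[Chain with Ramps]\label{lem:chain}
$H$ is $C$-smooth, $H(0)-\inf H\le13JM$, and $\norm{\nabla H(x)}\ge1$ whenever $x_T<1$.
\end{lemma}

Each link receives a dual vector $u_i\in\R^n$ and a \emph{lock} $\psi(u_i/d)$. Here $d\ge1$ and $\psi(w)=\Psi(4\norm{\Pi w}^2)$, where $\Pi$ keeps the coordinates of index greater than $n/2$. Our instances have the form
\begin{equation}\label{eq:locked}
f(x,y)=U(x)-\sum_{i=1}^T\theta_i(x)\phi(x_i)\psi(u_i/d)-W(x,y).
\end{equation}
We choose $W$ so that, at $y^*(x)$, it vanishes and every link with $\theta_i>0$ has $\psi=1$. Then $\Phi=H$. A ramp must travel a distance of order $M$ before its links become active, so $y^*$ can open the locks slowly. An algorithm, however, cannot reveal $x_i$ while $\Pi u_i=0$.

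\subsection{Probabilistic Zero-Chain Mechanism}
\begin{definition}[Delay]
An oracle has \emph{delay} $\mathcal D$ if there are a partition of the coordinates into groups $\mathcal G_0,\dots,\mathcal G_{\bar k}$, with $x_T\in\mathcal G_{\bar k}$, and a function $X(\xi)\ge0$, with $\bar k/\E X\ge\mathcal D$, such that the following holds for every $k\ge0$. If $z$ is supported on groups of index at most $k$, then $G(z;\xi)$ is supported on groups of index at most $k+X(\xi)$.
\end{definition}

\begin{proposition}[From Delay to Complexity]\label{prop:delay}
Let $f$ and $H$ be $\ell$-smooth, and let $f$ be $(\ell/\kappa)$-strongly concave in $y$ with $\Phi=H$, $y^*(0)=0$ and $\Lip(y^*)\le\Gamma$. Suppose that $208\ell JM\le D$ and that $f$ has an unbiased oracle with variance at most $s^2/16$ and delay $\mathcal D$. Then $\mathcal C_{\rm BV}\ge\mathcal D/2$. If the oracle is also $\ell$-averaged-smooth, then $\mathcal C_{\rm AS}\ge\mathcal D/2$.
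\end{proposition}

\subsection{A Proximal Step of Adjustable Length}
For a center $c\in\R^{d_x}$, let $z(c)=(x(c),y(c))$ be the saddle point of $h_c(x,y)=f(x,y)+\norm{x-c}^2$. Write $\norm z_\mu^2=\norm x^2+\mu\norm y^2$.

\begin{proposition}[Proximal Step]\label{prop:prox}
For $\lambda\ge1$ and $\delta>0$ there is a procedure $\Prox(c,w;\lambda,\delta)$ that makes $O(\sqrt\lambda+\lambda s^2/\delta)$ BV calls and returns points $\hat z,w^+$ with
\begin{equation}\label{eq:prox}
\lambda\,\E\norm{\hat z-z(c)}_\mu^2+\E\norm{w^+-z(c)}^2\le\norm{w-z(c)}^2+\lambda\delta .
\end{equation}
\end{proposition}
The cost does not involve $\kappa$. Also, the two distances to $z(c)$ in the Euclidean norm have the same coefficient, so they telescope over successive calls. Appendices~\ref{app:prox} and~\ref{app:chain} prove the three statements of this section.

\section{The Bounded Variance Case}
\begin{theorem}[Bounded Variance]\label{thm:bv}
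There is a universal $C_0$ such that, for all $\kappa\ge1$, $s\ge0$, $0\le\Gamma\le\sqrt\kappa$ and $D\ge C_0\kappa$,
\[
\mathcal C_{\rm BV}\asymp D\Big(1+s^2+\kappa^{1/6}\Gamma^{2/3}+(\kappa\Gamma^2s)^{2/7}+\sqrt\kappa\,\Gamma s^2\Big).
\]
If $\sqrt\kappa<\Gamma\le\kappa$ and $D\ge C_0\Gamma^2$, then $\mathcal C_{\rm BV}\asymp D(\sqrt\kappa+\kappa s^2)$, as for $\Gamma=\sqrt\kappa$.
\end{theorem}

\paragraph{Proof Sketch.}
The algorithm takes $O(D)$ primal steps, grouped into epochs of length $M$. During an epoch the dual target drifts by about $M\Gamma$. By \eqref{eq:prox}, the squared distance $M^2\Gamma^2$ is charged once to the whole epoch, so \emph{short} steps with $\lambda\asymp1+M\Gamma^2$ are accurate on average. One \emph{long} step with $\lambda\asymp\kappa$ per epoch keeps the distance from accumulating. The cost per primal step is of order
\begin{equation}\label{eq:tradeoff}
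1+s^2+\underbrace{\Gamma\sqrt M+M\Gamma^2s^2}_{\text{short steps}}+\underbrace{\frac{\sqrt\kappa}M+\frac{\kappa^2s^2}{M^3\Gamma^2}}_{\text{long steps}} .
\end{equation}
Balancing the two noiseless terms gives $\Lambda_1$, and balancing the two noisy terms gives $\Lambda_3$. Balancing noiseless short steps against noisy long steps gives $\Lambda_2$.

For the lower bound, $y^*$ can move a distance $M\Gamma$ along one ramp. If it moves diagonally, it displaces each of $M$ orthogonal vectors $u_i$ by $n\asymp\Gamma\sqrt M$. Such a displacement supports a lock that takes about $n$ queries to open. An algorithm can open the locks one at a time, or it can follow the weak force that pulls all of $y$ towards $y^*$. Hiding that force at the start of a long path gives $\Lambda_1$, and hiding it in noise gives $\Lambda_2$. One noisy lock per ramp gives $\Lambda_3$. The full proof is in Appendices~\ref{app:locks} and~\ref{app:bv}.

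\paragraph{Comparison with Existing Results.}
At $\Gamma=\sqrt\kappa$ we have $\Lambda_2=\Lambda_1^{6/7}\Lambda_3^{1/7}$, and the theorem gives the known rate $D(\sqrt\kappa+\kappa s^2)$. For large $\kappa$ and $\Gamma\ll\sqrt\kappa$ it is smaller than that rate at every noise level. For $\Gamma=1$ the regimes are
\[
\mathcal C_{\rm BV}\asymp D\times\begin{cases}
\kappa^{1/6},&s\le\kappa^{-5/12},\\
(\kappa s)^{2/7},&\kappa^{-5/12}\le s\le\kappa^{-1/8},\\
\sqrt\kappa\,s^2,&s\ge\kappa^{-1/8}.
\end{cases}
\]
At $s=\kappa^{-1/6}$ the middle expression exceeds the other two by the factor $\kappa^{1/14}$.

\section{The Averaged-Smooth Case}
\begin{theorem}[Averaged Smoothness]\label{thm:as}
There are universal $\kappa_0,C_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\Gamma\le\sqrt\kappa$ and $D\ge C_0\max\{\kappa,\sqrt\kappa/\Gamma,(1+\Gamma)s\}$. Then
\[
D\min\{\sqrt\kappa\,\Gamma s^2,\ \kappa(1+\Gamma)s\}\lesssim\mathcal C_{\rm AS}\lesssim D\big(\kappa(1+\Gamma)s+\kappa^2\log\kappa\big).
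\]
In the original units, for $\sigma>0$ and all sufficiently small $\eps$, this gives $\mathcal C_{\rm AS}\asymp\kappa(1+\Gamma)L\Delta\sigma\eps^{-3}$.
\end{theorem}

\subsection{Proof Sketch}
The algorithm needs a gradient estimate with error $O(\kappa^{-1/2})$, but only at an anchor within distance $O(\sqrt\kappa)$ of the current saddle point. It therefore updates a recursive estimator once every $\sqrt\kappa/(1+\Gamma)$ steps, at a cost of about $\kappa^{3/2}s$.

In the lower bound each lock costs $\kappa s^2$ calls. Averaged smoothness forces its noise to switch on over a distance of order $s$ in the joint space. An auxiliary dual coordinate, coupled to the ramp as in \eqref{eq:lift}, covers that distance while the ramp moves only $s/(1+\Gamma)$. Appendix~\ref{app:as} gives the proof.

\subsection{Moreau Envelope Stationarity}
Let $P(c)=\min_x\{\Phi(x)+\norm{x-c}^2\}$. \citet{sapd} and \citet{spde} state their guarantees for a Moreau envelope, and our bounds apply to that criterion too.

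\begin{corollary}\label{cor:moreau}
Theorems~\ref{thm:bv} and~\ref{thm:as} remain true with $\nabla P$ in place of $\nabla\Phi$. For either gradient, they also hold for the expected norm in place of the expected squared norm.
\end{corollary}

\section{Conclusion and Future Work}
The speed of the best response and the condition number are separate sources of difficulty. A bound on the speed helps once it falls below $\sqrt\kappa$, and our theorems quantify the gain.

Our lower bounds cover zero-respecting algorithms only. The AS bounds match only at high accuracy, and the BV theorem leaves out the range $D\ll\kappa$. The algorithms also need an upper bound on $\Gamma$, and it would be useful to choose the epoch length adaptively.

\appendix
\section{Preliminaries and proof of the proximal step}\label{app:prox}
\subsection{Value-function properties}
We use these standard facts \citep[Lemma~A.1]{zwy}. The function $\Phi$ is $1$-weakly convex, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and
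\begin{equation}\label{eq:env}
\nabla P(c)=2(c-x(c))=\nabla\Phi(x(c)).
\end{equation}
In particular $\Lip(\nabla\Phi)\le1+\Gamma$. The function $h_c$ is $3$-smooth, $1$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Hence $\mathcal T_c=(\nabla_xh_c,-\nabla_yh_c)$ satisfies
\begin{equation}\label{eq:mono}
\ip{\mathcal T_c(z)-\mathcal T_c(z')}{z-z'}\ge\norm{z-z'}_\mu^2 .
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
We have $\norm{z(0)}_\mu^2\le9D$ and
\[
\norm{z(c)-z(c')}_\mu\le2\norm{c-c'},\qquad \norm{y(c)-y(c')}\le2\min\{\Gamma,\sqrt\kappa\}\norm{c-c'}.
\]
\end{lemma}
\begin{proof}
The first displayed bound follows from \eqref{eq:mono} and $\mathcal T_c-\mathcal T_{c'}=(2(c'-c),0)$. Together with $y(c)=y^*(x(c))$, it gives the second. Next, $\Phi(x(0))+\norm{x(0)}^2\le\Phi(0)$ gives $\norm{x(0)}^2\le D$. Also $f(0,y(0))\ge h_0(z(0))\ge\inf\Phi$. Thus both $y(0)$ and $0$ are $D$-suboptimal for $f(0,\cdot)$, and lie within $\sqrt{2D/\mu}$ of $y^*(0)$. So $\mu\norm{y(0)}^2\le8D$.
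\end{proof}

\subsection{Proof of Proposition~\ref{prop:prox}}
Write $h=h_c$ and $z^*=z(c)$. Set $n=\lceil\sqrt{8\lambda}\rceil$ and $b=\max\{1,\lceil21ns^2/\delta\rceil\}$. Every gradient estimate below averages $b$ fresh calls, so its variance is at most $s_b^2=s^2/b$.

\medskip\noindent\emph{A convexity inequality.} Define
\[
\pi(z)=(x-\nabla_xh(z),\,y),\qquad \mathcal E(z)=h(z^*)-h(z)+\tfrac12\norm{\nabla_xh(z)}^2 .
\]
We claim that, for all $z,z'$,
\begin{equation}\label{eq:cvx}
\mathcal E(z')\ge\mathcal E(z)-\ip{\nabla h(z)}{\pi(z')-\pi(z)}+\tfrac12\norm{\pi(z')-\pi(z)}_\mu^2 .
\end{equation}
Let $q,q'$ be the primal parts of $\pi(z),\pi(z')$. Strong convexity at $z'$ and strong concavity at $z$ give
\[
h(z')-\tfrac12\norm{\nabla_xh(z')}^2+\tfrac12\norm{x-q'}^2\le h(x,y')\le h(z)+\ip{\nabla_yh(z)}{y'-y}-\tfrac\mu2\norm{y'-y}^2 .
\]
Substituting $x-q'=\nabla_xh(z)-(q'-q)$ and expanding proves \eqref{eq:cvx}. Since $\pi(z^*)=z^*$ and $\mathcal E(z^*)=0$, we also get $2\mathcal E(z)\ge\norm{\pi(z)-z^*}_\mu^2$.

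\medskip\noindent\emph{An implicit step.} Given a target $v$, consider
\[
\mathcal B(z)=\big(\nabla_xh(z)-\tfrac12(x-v_x),\ -\nabla_yh(z)+y-v_y\big).
\]
This map is $\frac12$-strongly monotone and $\frac52$-Lipschitz. Let $z^\circ$ be its zero. Start at $v$ and take $200$ steps $z\leftarrow z-\frac2{25}\widehat{\mathcal B}(z)$ with estimated gradients. Each step multiplies the mean squared distance to $z^\circ$ by at most $\frac{24}{25}$ and adds at most $\frac4{625}s_b^2$. So the final point $z$ satisfies
\[
\E\norm{z-z^\circ}^2\le\tfrac1{1600}\norm{v-z^\circ}^2+\tfrac4{25}s_b^2 .
\]
Put $g=\nabla h(z)$. From $\mathcal B(z^\circ)=0$ we get $\norm{v-z^\circ}^2\le4\norm{\nabla h(z^\circ)}^2\le8\norm g^2+72\norm{z-z^\circ}^2$. Therefore $\E\norm{z-z^\circ}^2\le\frac1{100}\E\norm g^2+\frac8{25}s_b^2$.

The residual $e=\pi(z)-g-v$ equals $(-2\mathcal B_x(z),\mathcal B_y(z))$, so $\norm e\le5\norm{z-z^\circ}$. Since $\ip g{g+e}\ge\frac34\norm g^2-\norm e^2$, we obtain
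\begin{equation}\label{eq:implicit}
\E\ip g{\pi(z)-v}\ge\tfrac12\E\norm g^2-8s_b^2 .
\end{equation}

\medskip\noindent\emph{Acceleration.} Let $A_t=\lambda t^2/n^2$ and $a_t=A_t-A_{t-1}$, so that $a_t^2\le4\lambda A_t/n^2\le A_t/2$. Set $w_0=\hat\pi_0=\pi_0=w$. For $t=1,\dots,n$, compute $z_t$ by the implicit step with target
\[
v_t=(A_{t-1}\hat\pi_{t-1}+a_tw_{t-1})/A_t .
\]
Draw a fresh estimate $\hat g_t$ of $g_t=\nabla h(z_t)$, and set $\hat\pi_t=(x_t-\hat g_{t,x},y_t)$ and $w_t=w_{t-1}+a_t\hat g_t$. Return $\hat z=\hat\pi_n$ and $w^+=w_n$. This uses $201nb=O(\sqrt\lambda+\lambda s^2/\delta)$ calls.

Let $\pi_t=\pi(z_t)$, $\mathcal E_t=\mathcal E(z_t)$ and $\mathcal E_0=0$. Define $\bar v_t$ like $v_t$, with $\pi_{t-1}$ in place of $\hat\pi_{t-1}$. Then $\E\norm{v_t-\bar v_t}^2\le s_b^2$, so \eqref{eq:implicit} and Young's inequality give $\E\ip{g_t}{\pi_t-\bar v_t}\ge\frac14\E\norm{g_t}^2-9s_b^2$. Apply \eqref{eq:cvx} at $z=z_t$ with $z'=z_{t-1}$ and $z'=z^*$, using weights $A_{t-1}$ and $a_t$:
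\[
A_t\mathcal E_t-A_{t-1}\mathcal E_{t-1}\le-A_t\ip{g_t}{\pi_t-\bar v_t}+a_t\ip{g_t}{z^*-w_{t-1}} .
\]
By unbiasedness of $\hat g_t$,
\[
\tfrac12\E\norm{w_t-z^*}^2\le\tfrac12\E\norm{w_{t-1}-z^*}^2-a_t\E\ip{g_t}{z^*-w_{t-1}}+\tfrac{A_t}4(\E\norm{g_t}^2+s_b^2).
\]
Hence $\E[2A_t\mathcal E_t+\norm{w_t-z^*}^2]$ grows by at most $20\lambda s_b^2$ per iteration. Finally, $\E\norm{\hat\pi_n-z^*}_\mu^2\le2\E\mathcal E_n+s_b^2$ and $21ns_b^2\le\delta$. This proves \eqref{eq:prox}.\qed

\subsection{Restarts and the outer loop}
\begin{lemma}[Restarts]\label{lem:restart}
Let $c$ be a possibly random center with $\E\norm{z(c)}_\mu^2\le e_0$. For $e_1>0$, a point with $\E\norm{\hat z-z(c)}_\mu^2\le e_1$ can be found in $O(\sqrt\kappa\log(2+e_0/e_1)+\kappa s^2/e_1)$ calls.
\end{lemma}
\begin{proof}
If $\E\norm{w-z(c)}_\mu^2\le e$, then $\E\norm{w-z(c)}^2\le\kappa e$. So $\Prox(c,w;4\kappa,e/4)$ returns $\hat z$ with $\E\norm{\hat z-z(c)}_\mu^2\le e/2$. Start at $w=0$, repeat while $e>e_1$, and sum the costs.
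\end{proof}

From now on fix $\delta=1/140$. For random centers $c_0=0,c_1,\dots,c_N$, write
\[
\dd_k=\E\norm{x(c_k)-c_k}^2,\qquad \ee_k=\E\norm{c_{k+1}-x(c_k)}^2 .
\]
Then $\E\norm{c_{k+1}-c_k}^2\le2(\dd_k+\ee_k)$.

\begin{lemma}[Outer loop]\label{lem:outer}
Let $\Gamma\le\kappa\le D$ and $D/\delta\le N\le2D/\delta$. Suppose that
\begin{equation}\label{eq:goal}
\sum_{k<N}\ee_k\le\frac13\sum_{k<N}\dd_k+10\delta N .
\end{equation}
Then $O(D+\kappa(1+\Gamma)^2s^2)$ further calls produce $\hat x$ with $\E\norm{\nabla\Phi(\hat x)}^2\le1$.
\end{lemma}
\begin{proof}
Using $x(c_k)$ as a candidate in the definition of $P(c_{k+1})$ gives $\E P(c_{k+1})\le\E P(c_k)-\dd_k+\ee_k$. Thus $\sum\dd_k\le D+\sum\ee_k$. With \eqref{eq:goal}, both sums are at most $17\delta N$. It follows that $\E\norm{c_k}^2\le N^2$, and Lemma~\ref{lem:drift} gives $\E\norm{z(c_k)}_\mu^2=O(D^2)$.

Choose $k<N$ uniformly, apply Lemma~\ref{lem:restart} at $c_k$ with $e_1=\delta/(1+\Gamma)^2$, and output the primal part. The cost is as stated, because $\sqrt\kappa\log(2D)=O(D)$. By \eqref{eq:env},
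\[
\norm{\nabla\Phi(\hat x)}\le2\norm{c_k-x(c_k)}+(1+\Gamma)\norm{\hat x-x(c_k)} .
\]
The second moment is therefore at most $8\cdot17\delta+2\delta<1$.
\end{proof}

\section{The chain and the support bound}\label{app:chain}
All smoothness checks use the following rule.
\begin{itemize}
\item[(S)] If each $F_i$ is $C$-smooth and the linear maps $A_i$ satisfy $\sum_i\norm{A_iz}^2\le C'\norm z^2$, then $\sum_iF_i(A_iz)$ is $CC'$-smooth.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We have $0\le r\le M$, $r'\ge0$, $r'=1$ on $[1,M]$ and $|r''|\le C$. Smoothness follows from (S), with the arguments $(t_b/M,x_{i-1},x_i)$ for link $i$, because $m/M^2\le1$. Also $H(0)\le0$ and $H\ge-6-JM-6T\ge-13JM$.

Every summand of $H$ is nonincreasing in every coordinate. Give the ramp coordinates the threshold $M$ and all other coordinates the threshold $1$. If $x_T<1$, let $x_i$ be the first coordinate below its threshold. Then $i=0$ or $\theta_i(x)=1$. One summand has $i$-th partial derivative at most $-1$: the quadratic penalty if $x_i<-1$, the term containing $\phi(x_i)$ if $|x_i|\le1$, and $-r(x_i)$ if $1<x_i<M$.
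\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
Use the objective $16\ell f(z/(4\ell))$ and the oracle $4G(z/(4\ell);\xi)$. By Lemma~\ref{lem:chain}, this pair belongs to the normalized class. Its primal function is $1$-smooth and has gradient norm at least $4$ wherever $x_T=0$.

By induction, all coordinates revealed in $R$ rounds lie in groups of index at most $\sum_{t\le R}X(\xi_t)$. If $R\le\mathcal D/2$, Markov's inequality shows that this sum is less than $\bar k$ with probability at least $\frac12$. So on the rescaled instance,
\begin{equation}\label{eq:event}
\mathbb P\big(\norm{\nabla\Phi(\hat x)}\ge4\big)\ge\tfrac12 .
\end{equation}
Every round uses at least one call, and the claim follows.
\end{proof}

\section{The locked instances and their oracles}\label{app:locks}
The function $\psi$ vanishes near $\{\Pi w=0\}$ and equals $1$ when $\norm{\Pi w}\ge\frac12$. Its first two derivatives are bounded independently of $n$. Fix $C_1\ge1$ with $6\norm{\nabla^2\psi}\le C_1$. The $u_i$-Hessian of the $i$-th lock term in \eqref{eq:locked} then has norm at most $C_1\theta_i/d^2$. We will also use that
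\begin{equation}\label{eq:early}
\theta_i(x)>0\ \Longrightarrow\ \tau(t_b/M)=1\qquad\text{for every link $i$ of block $b$.}
\end{equation}
Every noisy oracle below has the form
\begin{equation}\label{eq:mask}
G(z;Z)=\nabla f(z)+(Z/p-1)a(z),\qquad Z\sim\operatorname{Bernoulli}(p).
\end{equation}
It is unbiased, with variance $\norm{a(z)}^2(1-p)/p$.

\subsection{Many locks per ramp}
\begin{lemma}\label{lem:many}
Let $m=M$ and let $n\ge2$ be even. In each case below there is a $C$-smooth $f$ with $\Phi=H$, $y^*(0)=0$ and $\Lip(y^*)\le\norm{\tau'}_\infty n/\sqrt M$, and an unbiased oracle with delay $JMn/4$.
\begin{enumerate}
\item[(a)] $f$ is $(4M^2n^2)^{-1}$-strongly concave in $y$ and the oracle is exact.
\item[(b)] For any given $0<\nu\le\min\{1,M/n^2\}$, $f$ is $\nu$-strongly concave in $y$ and the variance is at most $4\nu^2M^2n^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} For $w\in\R^k$ let $\mathcal L(w)=\sum_{j<k}(w_{j+1}-w_j)^2$. Summing $w_j^2\le2w_1^2+2(j-1)\mathcal L(w)$ over $j$ gives
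\begin{equation}\label{eq:poincare}
\mathcal L(w)+w_1^2/k\ge\norm w^2/(2k^2).
\end{equation}
Take $d=n$ and $y=(u_1,\dots,u_T)$. Let $y_b\in\R^{Mn}$ be the concatenation of the $u_i$ in block $b$, and let $\bar y=\sqrt n\,\mathbf 1\in\R^{Mn}$. Define a symmetric matrix $B$ by $w^\top Bw=\mathcal L(w)+w_1^2/(Mn)$ in case (a), and by $B=2\nu I$ in case (b). In both cases $\norm B\le5$ and $\beta:=\bar y^\top B\bar y\le2M^2$.

Write $\tau_b=\tau(t_b/M)$ and $q_i=u_{i,1}/\sqrt n$. In \eqref{eq:locked} take $W=2C_1\sum_iW_i+\sum_bV_b$, where
\begin{align*}
W_i&=\tfrac12\mathcal L(u_i)+\tfrac12\theta_i(x)\rho(q_i-1)^2+\tfrac32\operatorname{dist}(q_i,[0,2])^2,\\
V_b&=\tfrac12y_b^\top By_b-\beta\tau_b\,\rho(\bar y^\top By_b/\beta)+\tfrac12\beta\tau_b^2 .
\end{align*}

\emph{Smoothness.} The quadratic forms have bounded norm. For the locks and the rest of $W_i$, apply (S) with the arguments $(t_b/M,x_{i-1},x_i,u_i/n,q_i)$. The $V_b$ depend on disjoint sets of variables. The nonquadratic part of $V_b$ has smoothness constant at most $C\beta(M^{-2}+\norm{B\bar y}^2/\beta^2)\le C(2+\norm B)$.

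\emph{Strong concavity.} Consider the last two terms of $W_i$ as a $C^1$ function of $q_i$. Its second derivative is $\theta_i$ on $(0,2)$. Outside $[0,2]$ it is at least $3-\frac32\ge\theta_i$, because $|\rho\rho''|\le\frac32$. By \eqref{eq:poincare}, $W_i$ is $\theta_i/(2n^2)$-strongly convex in $u_i$. So $2C_1W_i+\theta_i\phi(x_i)\psi(u_i/n)$ is convex in $u_i$. By Cauchy--Schwarz, $B\bar y\bar y^\top B\preceq\beta B$, whence $\nabla^2_{y_b}V_b\succeq B/2$. This gives the stated moduli, using \eqref{eq:poincare} again in case (a).

\emph{Best response.} Take $y_b=\tau_b\bar y$ for every $b$. Then $V_b$ and its dual gradient vanish. Each $u_i$ is a constant vector with $q_i\in[0,1]$. If $\theta_i>0$, then \eqref{eq:early} gives $q_i=1$ and $\norm{\Pi u_i/n}^2=\frac12$. So $W_i$ and its dual gradient vanish, and every active lock has $\psi=1$ and $\nabla\psi=0$. This point is therefore $y^*(x)$, and $\Phi=H$. The Lipschitz bound follows from $\norm{\bar y}=n\sqrt M$.

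\emph{Delay.} Let $\mathcal G_0=\{x_0\}$. For $i=1,\dots,T$ in turn, append the groups
\[
\{u_{i,1}\},\ \dots,\ \{u_{i,n/2}\},\ \{u_{i,n/2+1},\dots,u_{i,n},x_i\}.
\]
Each block has $g=M(n/2+1)\le Mn$ groups. The ramp $t_b$ lies in $\mathcal G_{bg}$, and $\bar k=Jg\ge JMn/2$. Call the term $S_b=\tau_b\rho'(\bar y^\top By_b/\beta)B\bar y$ of $\nabla_{y_b}f$ the \emph{source} of block $b$.

Let $z$ be supported on groups of index at most $k$. Apart from the sources, all partial derivatives in groups of index at least $k+2$ vanish, for the following reasons.
\begin{itemize}
\item For $x_i$, we have $x_i=0$ and $\Pi u_i=0$. So its lock is zero, and every other dependence on $x_i$ has derivative zero at $0$.
\item For $u_{i,j}$, the lock is flat. The quadratic forms couple only equal or adjacent groups.
\item For $u_{i,1}$, we also have $x_{i-1}=0$, so $\theta_i=0$. The distance term has derivative zero at $q_i=0$.
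\end{itemize}
In case (a), $B\bar y$ is a multiple of the first basis vector. So $S_b$ is supported on $\mathcal G_{bg+1}$, and it vanishes unless $t_b\ne0$. We can take $X=1$.

In case (b), let $b^*$ be the largest $b$ with $t_b\ne0$. Use \eqref{eq:mask} with $p=1/(Mn)$ and $a=S_{b^*}$, or $a=0$ if no such $b$ exists. Since $\norm a^2\le4\nu^2Mn^2$, the variance is as stated. Later sources vanish, and earlier sources lie in groups of index at most $b^*g\le k$. The source $S_{b^*}$ is removed if $Z=0$, and otherwise it lies in groups of index at most $k+g$. We can take $X=1+gZ$. In both cases $\E X\le2$.
\end{proof}

\subsection{One lock per ramp}
\begin{lemma}\label{lem:one}
There is a universal $C_2\ge1$ with the following property. Let $m=1$, $d\ge1$, $0<\gamma\le d$, $\gamma M\ge C_2d$ and $p\in(0,1]$. There is a $C$-smooth $f$, $d^{-2}$-strongly concave in $y$, with $\Phi=H$, $y^*(0)=0$ and $\Lip(y^*)\le2\gamma$. It has an unbiased oracle with delay $J/p$ and variance at most $36C_1^2(1-p)/(pd^2)$. This oracle is $C$-averaged-smooth if $(1-p)/p\le d^2M^2(1+\gamma^2)$.
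\end{lemma}
\begin{proof}
\emph{Construction.} Take $n=1$ and $y=(u,v)\in\R^J\times\R^J$. Define
\[
\chi_i=\frac{x_{i-1}+\gamma v_i}{(1+\gamma^2)M},\qquad Q(w,\chi)=\tfrac12w^2-\tau(\chi)\rho(w)+\tfrac12\tau(\chi)^2,
\]
and use \eqref{eq:locked} with
\[
W=6C_1\sum_{i=1}^J\Big[Q(u_i/d,\chi_i)+\frac{(v_i-\gamma x_{i-1})^2}{2d^2}\Big].
\]
Smoothness follows from (S).

\emph{Strong concavity.} We have $Q_{ww}\ge\frac12$ and $|Q_{w\chi}|,|Q_{\chi\chi}|\le C$. The derivative of $\chi_i$ with respect to $v_i/d$ is at most $d/(\gamma M)\le1/C_2$. Choose $C_2\ge\norm{\tau'}_\infty$ so large that the Hessian of each bracket in the variables $(u_i/d,v_i/d)$ is at least $\frac13I$. Then $-\nabla_y^2f\succeq(2C_1-C_1)d^{-2}I\succeq d^{-2}I$.

\emph{Best response.} Take $v_i=\gamma x_{i-1}$ and $u_i=d\tau(x_{i-1}/M)$, so that $\chi_i=x_{i-1}/M$. Both $Q$ and $\nabla Q$ vanish at $(\tau(\chi),\chi)$. By \eqref{eq:early}, every active lock has $\psi=1$ and $\psi'=0$. So this point is $y^*(x)$, $\Phi=H$, and $\Lip(y^*)\le\gamma+\norm{\tau'}_\infty d/M\le2\gamma$.

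\emph{Oracle.} Let $\Theta_i=1-\Psi(4\max_{j>i}\chi_j)$ for $i<J$, and $\Theta_J=1$. In \eqref{eq:mask}, let $a$ have $u_i$-entry $6C_1\Theta_i\tau(\chi_i)/d$, with all $x$- and $v$-entries zero. The $u_i$-entry can be nonzero only if $\chi_i>\frac14$ and $\chi_j<\frac14$ for all $j>i$. So at most one entry is nonzero, which gives the variance bound.

Each $\chi_i$ is Lipschitz with constant $1/(M\sqrt{1+\gamma^2})$, and $a(z)-a(z')$ has at most two nonzero entries. Hence
\begin{align*}
\E\norm{G(z;Z)-G(z';Z)}^2&=\norm{\nabla f(z)-\nabla f(z')}^2+\frac{1-p}p\norm{a(z)-a(z')}^2\\
&\le C\Big(1+\frac{1-p}{pd^2M^2(1+\gamma^2)}\Big)\norm{z-z'}^2 .
\end{align*}

\emph{Delay.} Use $\mathcal G_0=\{x_0,v_1\}$ and $\mathcal G_i=\{u_i,x_i,v_{i+1}\}$ for $1\le i\le J$, omitting $v_{J+1}$. Let $z$ be supported on groups of index at most $k$, so that $\chi_j=0$ for $j\ge k+2$. For $i>k$, the partial derivatives in $x_i$ and $v_{i+1}$ vanish and $\Theta_i=1$. Thus $G_{u_i}=6C_1\tau(\chi_i)Z/(pd)$, which is zero unless $i=k+1$ and $Z=1$. We can take $X=Z$.
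\end{proof}

Now fix a universal $\ell\ge\max\{4,\norm{\tau'}_\infty^2\}$ that bounds all smoothness and averaged-smoothness constants in Lemmas~\ref{lem:chain}, \ref{lem:many} and~\ref{lem:one}. In every application we take $J=\lfloor D/(208\ell M)\rfloor$. Then $J\asymp D/M$ as long as $D\ge208\ell M$.

\section{Proof of Theorem~\ref{thm:bv}}\label{app:bv}
\subsection{Upper bound}
We may assume $\Gamma\ge\kappa^{-1/2}$. Indeed, the class grows with $\Gamma$, and $\Lambda\asymp1+s^2$ for all $\Gamma\le\kappa^{-1/2}$. We first treat $\Gamma\le\sqrt\kappa$.

\paragraph{Algorithm.} Set
\[
M_1=\Big(\frac{\sqrt\kappa}\Gamma\Big)^{2/3},\quad M_2=\Big(\frac{\kappa^2s^2}{\Gamma^3}\Big)^{2/7},\quad M_3=\frac{\sqrt\kappa}\Gamma,\quad M=\big\lceil\max\{M_1,\min\{M_2,M_3\}\}\big\rceil .
\]
Then $1\le M_1\le M\le2M_3\le2\kappa$. Let $N$ be a multiple of $M$ in $[D/\delta,2D/\delta]$, and put $\lambda=16+192M\Gamma^2$ and $\delta'=\mu M\lambda\delta$.

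The algorithm stores a center $c_k$ and a dual point $\omega$. It starts with $c_0=0$, and takes for $\omega$ the dual part of the point from Lemma~\ref{lem:restart} with $e_0=9D$ and $e_1=\delta'$. For $k=0,\dots,N-1$ it does the following.
\begin{enumerate}
\item \emph{Long step.} If $M$ divides $k$, call $\Prox(c_k,(c_k,\omega);3\kappa,\delta')$ and replace $\omega$ by the dual part of $\hat z$.
\item \emph{Short step.} Call $\Prox(c_k,(c_k,\omega);\lambda,\delta)$. Let $c_{k+1}$ be the primal part of $\hat z$, and replace $\omega$ by the dual part of $w^+$.
\end{enumerate}

\paragraph{Tracking error.} Let $\bar R_k$, $R_k$ and $R_k'$ be the values of $\E\norm{\omega-y(c_k)}^2$ at the start of iteration $k$, before its short step, and after its short step. Then $\bar R_0\le M\lambda\delta$, and $R_k=\bar R_k$ unless $M$ divides $k$. Proposition~\ref{prop:prox} gives the first two inequalities below. Lemma~\ref{lem:drift} and Young's inequality give the third.
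\begin{align}
3R_k&\le\bar R_k+\dd_k+3M\lambda\delta\qquad\text{if $M$ divides $k$},\label{eq:long}\\
\lambda\ee_k+R_k'&\le R_k+\dd_k+\lambda\delta,\notag\\
\bar R_{k+1}&\le(1+1/M)R_k'+16M\Gamma^2(\dd_k+\ee_k).\notag
\end{align}
The weights $\vartheta_j=3(1+1/M)^{-j}$ lie in $[1,3]$ for $0\le j\le M$. Let $M$ divide $k_0$, and let $k=k_0+j$ with $0\le j<M$. The last two inequalities imply
\[
\vartheta_{j+1}\bar R_{k+1}+\lambda\ee_k\le\vartheta_jR_k+3\dd_k+3\lambda\delta+48M\Gamma^2(\dd_k+\ee_k).
\]
Sum over the epoch, and use \eqref{eq:long} and $4+48M\Gamma^2=\lambda/4$:
\[
\bar R_{k_0+M}+\lambda\sum_k\ee_k\le\bar R_{k_0}+\frac\lambda4\sum_k(\dd_k+\ee_k)+6M\lambda\delta .
\]
Summing over all epochs gives $\frac34\sum\ee_k\le\frac14\sum\dd_k+7\delta N$. This implies \eqref{eq:goal}, so Lemma~\ref{lem:outer} provides the output.

\paragraph{Rate calculation.} There are $N$ short steps and $N/M$ long steps. Since $\lambda\ge M\Gamma^2$, their total cost is $O(D)$ times \eqref{eq:tradeoff}. Direct substitution gives
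\[
\Gamma\sqrt{M_1}=\frac{\sqrt\kappa}{M_1}=\Lambda_1,\qquad
\Gamma\sqrt{M_2}=\frac{\kappa^2s^2}{M_2^3\Gamma^2}=\Lambda_2\ \ (s>0),\qquad
M_3\Gamma^2s^2=\frac{\kappa^2s^2}{M_3^3\Gamma^2}=\Lambda_3 .
\]
We have $M\le2\max\{M_1,M_2\}$, $M\le2M_3$, $M\ge M_1$ and $M\ge\min\{M_2,M_3\}$. These inequalities bound the four braced terms of \eqref{eq:tradeoff}, in order, by $O(\Lambda)$. The initialization costs at most a constant times $D$ plus the cost of one long step. The final refinement costs $O(D\Lambda)$, since $\kappa(1+\Gamma)^2\le2D(1+\sqrt\kappa\,\Gamma)$.

If $\Gamma>\sqrt\kappa$, run the loop with $\sqrt\kappa$ in place of $\Gamma$, as Lemma~\ref{lem:drift} permits. The refinement then costs $O(D+D\kappa s^2)$, because $D\ge\Gamma^2$.

\subsection{Lower bound}
Since the class grows with $\Gamma$, it suffices to treat $\Gamma\le\sqrt\kappa$. Let $\Lambda_*=\max\{\Lambda_1,\Lambda_2,\Lambda_3\}$. In each case below we meet the hypotheses of Proposition~\ref{prop:delay} with $M=O(\kappa)$. Thus $J\asymp D/M$ when $C_0$ is large.

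\paragraph{Case $\Lambda_*\le16\ell(1+s^2)$.}
Take $m=M=1$ and $f=H(x)-\ell y^2/(2\kappa)$ with $y\in\R$. Let $k$ be the last index with $x_k\ne0$, or $k=0$ if $x=0$. Then $\partial_iH=0$ for $i>k+1$, and $|\partial_{k+1}H|\le1$. In \eqref{eq:mask}, let $a$ be the $x_{k+1}$-component of the gradient (zero if $k=T$), and let $(1-p)/p=s^2/16$. With the groups $\{x_0,y\},\{x_1\},\dots,\{x_T\}$ and $X=Z$, the delay is $J/p\gtrsim D(1+s^2)\gtrsim D\Lambda$.

In the remaining cases $\Lambda_*>16\ell(1+s^2)$, so $\Lambda\asymp\Lambda_*$.

\paragraph{Case $\Lambda_*=\Lambda_3$.}
Here $\kappa\ge\sqrt\kappa\,\Gamma\ge\ell$. Apply Lemma~\ref{lem:one} with
\begin{equation}\label{eq:calib}
d=\sqrt{\kappa/\ell},\qquad\gamma=\Gamma/\sqrt\ell,\qquad\frac{1-p}p=\frac{d^2s^2}{576C_1^2},
\end{equation}
and $M=\lceil C_2\sqrt\kappa/\Gamma\rceil=O(\kappa)$. The strong concavity modulus is $\ell/\kappa$, $\Lip(y^*)\le2\gamma\le\Gamma$, and the variance is at most $s^2/16$. The delay is $J/p\gtrsim D\kappa s^2/M\asymp D\Lambda_3$.

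\paragraph{Cases $\Lambda_*=\Lambda_1$ and $\Lambda_*=\Lambda_2$.}
Let $n$ be the largest even integer not exceeding $\Lambda_*/(8\ell)$, so $n\ge2$ and $n\asymp\Lambda_*$. Let $M=\lceil\ell n^2/\Gamma^2\rceil$. The instances of Lemma~\ref{lem:many} then have $\Lip(y^*)\le\Gamma$ and delay $JMn/4\asymp D\Lambda_*$. Since $\Gamma\le\Lambda_1\le\Lambda_*$, we also have $M\le2\Lambda_*^2/\Gamma^2$.

If $\Lambda_*=\Lambda_1$, use part (a). From $\Lambda_1^3=\sqrt\kappa\,\Gamma^2$ we get $Mn\le\sqrt\kappa/(4\ell)$. So $(4M^2n^2)^{-1}\ge\ell/\kappa$ and $M\le\kappa$.

If $\Lambda_*=\Lambda_2$, use part (b) with $\nu=\ell/\kappa$. The identity $\Lambda_2^7=(\sqrt\kappa\,\Gamma)^3\Lambda_3$ and the bound $\Lambda_3\le\Lambda_2$ give $\Lambda_2^2\le\sqrt\kappa\,\Gamma\le\kappa$. Hence $\nu\le1$ and $M\le2\kappa/\Lambda_2^2\le\kappa$. Also $\nu n^2\le\ell n^2/\Gamma^2\le M$. Finally, $\Lambda_2^7=\kappa^2\Gamma^4s^2$ bounds the variance by
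\[
4\nu^2M^2n^3\le\frac{4\ell^2}{\kappa^2}\cdot\frac{4\Lambda_2^7}{512\,\ell^3\Gamma^4}=\frac{s^2}{32\ell}\le\frac{s^2}{16}.
\]
This completes the proof of Theorem~\ref{thm:bv}.\qed

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
\subsection{Lower bound}
Take $\kappa_0=\ell$. Apply Lemma~\ref{lem:one} with \eqref{eq:calib} and
\[
M=\Big\lceil\max\Big\{\frac{C_2\sqrt\kappa}\Gamma,\frac s{\sqrt{1+\gamma^2}}\Big\}\Big\rceil\asymp\max\Big\{\frac{\sqrt\kappa}\Gamma,\frac s{1+\Gamma}\Big\}.
\]
Then $(1-p)/p\le d^2s^2\le d^2M^2(1+\gamma^2)$, so the oracle is $\ell$-averaged-smooth. The hypothesis on $D$ gives $J\asymp D/M$. Proposition~\ref{prop:delay} yields $\mathcal C_{\rm AS}\gtrsim D\kappa s^2/M$, which is the stated bound.

\subsection{Upper bound}
Enlarging the class if necessary, assume $1\le\Gamma\le\sqrt\kappa$. Let $\alpha\le1/40$ be a small universal constant, fixed below.

\begin{lemma}[Anchored solve]\label{lem:anchor}
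Given a center $c$, an anchor $\bar z$ and a vector $\bar g=\nabla f(\bar z)+\zeta$, one can compute in $O(\alpha^{-1}\kappa^2\log(\kappa/\alpha))$ AS calls a point $\hat z$ with
\[
\E\norm{\hat z-z(c)}_\mu^2\le4\kappa\norm\zeta^2+5\alpha\mu\norm{\bar z-z(c)}^2 .
\]
\end{lemma}
\begin{proof}
Form $\widehat{\mathcal T}(z)$ from $\mathcal T_c(z)$ by replacing $\nabla f(z)$ with $\bar g+G(z;\xi)-G(\bar z;\xi)$. Its bias has norm $\norm\zeta$, and its variance is at most $\norm{z-\bar z}^2$. With $\eta=\alpha/\kappa^2$, start at $\bar z$ and iterate
\[
z\leftarrow z-\eta\big(\widehat{\mathcal T}_x(z),\,\kappa\widehat{\mathcal T}_y(z)\big).
\]
Put $V=\norm{z-z(c)}_\mu^2$ and $A=\norm{\bar z-z(c)}^2$. Since $\mathcal T_c$ is $3$-Lipschitz, $\E\norm{\widehat{\mathcal T}}^2\le20\kappa V+2\norm\zeta^2+2A$. By \eqref{eq:mono} and Young's inequality, $2\ip{\E\widehat{\mathcal T}}{z-z(c)}\ge V-\kappa\norm\zeta^2$. So one step gives
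\begin{align*}
\E V^+&\le(1-\eta)V+\eta\kappa\norm\zeta^2+\eta^2\kappa(20\kappa V+2\norm\zeta^2+2A)\\
&\le(1-\eta/2)V+2\eta(\kappa\norm\zeta^2+\alpha\mu A).
\end{align*}
Initially $V\le A$. Taking $\lceil2\eta^{-1}\log(\kappa/\alpha)\rceil$ steps proves the claim.
\end{proof}

\paragraph{Algorithm.} Let $M=\lceil\sqrt\kappa/\Gamma\rceil$, and choose an integer $I$ with $N=IM\in[D/\delta,2D/\delta]$. Set
\[
q=\lceil1+s/\sqrt\kappa\rceil,\qquad b_0=\lceil1+\kappa s^2/\alpha\rceil,\qquad b_1=\lceil q\kappa^2/\alpha\rceil .
\]
Put $c_{-1}=c_0=0$, and obtain $\hat z_{-1}$ from Lemma~\ref{lem:restart} at the center $0$ with $e_1=1$. Epoch $j=0,\dots,I-1$ uses the anchor $\bar z_j=\hat z_{jM-1}$ and proceeds as follows.
\begin{enumerate}
\item If $q$ divides $j$, let $\bar g_j$ average $b_0$ calls at $\bar z_j$. Otherwise, add to $\bar g_{j-1}$ the average of $b_1$ fresh differences $G(\bar z_j;\xi)-G(\bar z_{j-1};\xi)$.
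\item For $k=jM,\dots,jM+M-1$, compute $\hat z_k$ by Lemma~\ref{lem:anchor} from $(c_k,\bar z_j,\bar g_j)$. Let $c_{k+1}$ be its primal part.
\end{enumerate}

\paragraph{Tracking error.} Let $V_j$ be the maximum of $\E\norm{\hat z_k-z(c_k)}_\mu^2$ over epoch $j$, and let $V_{-1}=1$. Define
\[
Y_j=\E\norm{\bar g_j-\nabla f(\bar z_j)}^2,\qquad S_j=\frac1M\sum_{k=jM}^{jM+M-1}\E\norm{c_k-c_{k-1}}^2 .
\]
For $k$ in epoch $j$, Lemma~\ref{lem:drift} and Cauchy--Schwarz give
\[
\mu\E\norm{z(c_k)-z(c_{jM-1})}^2\le8\mu\Gamma^2M^2S_j\le32S_j .
\]
Using $\mu\norm\cdot^2\le\norm\cdot_\mu^2$ and Lemma~\ref{lem:anchor}, we obtain
\[
V_j\le4\kappa Y_j+10\alpha(32S_j+V_{j-1}),\qquad
\mu\E\norm{\bar z_{j+1}-\bar z_j}^2\le3(V_j+32S_j+V_{j-1}).
\]
If $q$ divides $j$, then $\kappa Y_j\le\alpha$. Otherwise, conditional unbiasedness and averaged smoothness give $Y_j\le Y_{j-1}+\E\norm{\bar z_j-\bar z_{j-1}}^2/b_1$. Each increment affects at most $q$ of the $Y_j$, so
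\[
\kappa\sum_{j<I}Y_j\le\alpha I+\alpha\mu\sum_{j<I}\E\norm{\bar z_{j+1}-\bar z_j}^2 .
\]
Let $\mathsf V=M\sum_{j=0}^{I-1}V_j$. Then $\sum\ee_k\le\mathsf V$ and $M\sum_jS_j\le2\sum\dd_k+2\mathsf V$. Combining these bounds with the last two displays gives
\[
\mathsf V\le C\alpha\Big(N+\mathsf V+\sum_k\dd_k\Big),
\]
where $C$ does not depend on $\alpha$. For a sufficiently small universal $\alpha$, this implies \eqref{eq:goal}. Lemma~\ref{lem:outer} provides the output.

\paragraph{Rate calculation.} Since $I\le N\Gamma/\sqrt\kappa$, the anchor estimates cost
\[
\lceil I/q\rceil b_0+2Ib_1\lesssim\kappa s^2+I(\kappa^{3/2}s+\kappa^2)\lesssim\kappa s^2+D(\kappa\Gamma s+\kappa^2).
\]
The anchored solves cost $O(D\kappa^2\log\kappa)$. Initialization and refinement cost $O(D+\kappa(1+\Gamma)^2s^2)$. The terms in $s^2$ are $O(D\kappa(1+\Gamma)s)$, because $D\gtrsim(1+\Gamma)s$. This proves the upper bound.

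Finally, $D$ grows like $\eps^{-2}$ and $s$ like $\eps^{-1}$. So for $\sigma>0$ and small $\eps$ the hypothesis on $D$ holds, and both bounds are of order $D\kappa(1+\Gamma)s$.\qed

\section{Proof of Corollary~\ref{cor:moreau}}
The function $\Phi+\norm{\cdot-c}^2$ is $1$-strongly convex, and its gradient at $c$ is $\nabla\Phi(c)$. So \eqref{eq:env} gives $\norm{\nabla P(c)}\le2\norm{\nabla\Phi(c)}$. Running our algorithms with accuracy $\eps/2$ and applying Jensen's inequality proves all the upper bounds.

On every rescaled hard instance $\Phi$ is $1$-smooth, so
\[
\norm{\nabla\Phi(c)}\le\norm{\nabla\Phi(x(c))}+\norm{c-x(c)}=\tfrac32\norm{\nabla P(c)} .
\]
Thus \eqref{eq:event} gives $\E\norm{\nabla\Phi(\hat x)}\ge2$ and $\E\norm{\nabla P(\hat x)}\ge\frac43$. All four criteria therefore fail within the same budgets.\qed

\end{document}
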